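\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\begin{document}
\title{Sampling Convex Bodies by Optimal Random Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random segment in a convex body $K\subseteq\R^n$ is unbiased if a uniform point on it is uniform in $K$. Grupel showed that for the hit and run chord, some subset of half the volume is rarely split by the chord. We ask how much is gained by designing the segment to suit the body. We show that for every unbiased random segment, some half of the body is split with probability at most $Cn^{-1/4}$. Conversely, every convex body has one unbiased random segment that splits each of its halves with probability at least $cn^{-1/2}$. This segment need not be a full chord, and may degenerate to a point. Both bounds are sharp up to constants, the first for the cube and the second for the ball, and every intermediate order is attained by a product of a ball and a cube.
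\end{abstract}

\section{Introduction}

We ask how well one straight segment can sample a convex body, if we may choose the distribution of the segment but must do so before we see the set to be sampled.

Let $K\subseteq\R^n$ be a convex body and let $\mu=\mu_K$ be its uniform probability measure. For a segment $I\subseteq K$, possibly a single point, let $\lambda_I$ be the uniform probability measure on $I$. We call a random segment \textit{unbiased} if $\E\lambda_I=\mu$, so that $\lambda_I(A)$ is an unbiased estimate of $\mu(A)$ for every Borel set $A$. We say that $I$ \textit{splits} $A$ if $0<\lambda_I(A)<1$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

The standard example is the \textit{hit and run} chord, which passes through a uniform point in a uniform direction. Grupel \cite{G} proved that it obeys a zero-one law: every convex body has a subset of measure $1/2$ that the chord splits with probability at most $n^{-1/2}$, up to logarithmic factors. He also found random ellipses in the simplex for which no such law holds. This leaves open whether the zero-one law comes from straightness, or only from the way hit and run picks its line. In Section \ref{sec:upper} we show that it holds for every distribution, at a slower rate.

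\begin{theorem}\label{thm:upper}
Let $I$ be an unbiased random segment in a convex body $K\subseteq\R^n$. There is a set $A\subseteq K$ with $\mu(A)=1/2$ such that
\[\bP\big(\lambda_I(A)\in\{0,1\}\big)\geq 1-Cn^{-1/4}.\]
If $K$ is a Euclidean ball, then $n^{-1/4}$ can be replaced by $n^{-1/2}$.
\end{theorem}

Our main result goes in the opposite direction. When the set $A$ is known in advance, the localization method \cite{LS,K} decomposes $\mu$ into needles that all split $A$. The difficulty is to serve all sets with one distribution. Hit and run is not good enough, since it splits some half of the cube with probability at most $C/n$ (Remark \ref{rmk:hr}). In Section \ref{sec:lower} we show that, up to a constant, no convex body is harder to sample than the ball.

\begin{theorem}\label{thm:lower}
Every convex body $K\subseteq\R^n$ has an unbiased random segment $I$ such that, for all Borel sets $A\subseteq K$,
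\[\E\big[\lambda_I(A)(1-\lambda_I(A))\big]\geq\frac{c}{\sqrt n}\big(\mu(A)(1-\mu(A))\big)^{3/2}.\]
\end{theorem}

The left hand side is at most the probability that $I$ splits $A$. In Section \ref{sec:cube} we show that the cube reaches the limit set by Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:cube}
The cube $Q^n=[-1,1]^n$ has an unbiased random segment $I$ such that, for all Borel sets $A$ with $1/16\leq\mu(A)\leq15/16$,
\[\E\big[\lambda_I(A)(1-\lambda_I(A))\big]\geq cn^{-1/4}.\]
\end{theorem}

These results determine the range of the affine invariant
\[\Phi(K)=\sup_{I\text{ unbiased}}\ \inf_{\mu(A)=1/2}\ \bP(I\text{ splits }A).\]
We write $B^n$ for the Euclidean ball, and $\asymp$ for equivalence up to universal constants.

\begin{cor}\label{cor:range}
Every convex body $K\subseteq\R^n$ satisfies
\[cn^{-1/2}\leq\Phi(K)\leq Cn^{-1/4}.\]
Moreover, $\Phi(B^n)\asymp n^{-1/2}$, $\Phi(Q^n)\asymp n^{-1/4}$, and $\Phi(B^k\times Q^{n-k})\asymp k^{-1/2}$ for $\sqrt n\leq k<n$.
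\end{cor}

The exponent $1/4$ appears in the work of Elboim and Klartag \cite{EK23}. They showed that every subset of half the cube meets some line in length at least $cn^{1/4}$, and that this is optimal. We use two of their ideas: a thin spherical shell contains no long segments, and perturbing the coordinates independently by $n^{-1/4}$ hardly changes the uniform measure. With the thin-shell theorem of Klartag and Lehec \cite{KL}, the first idea leads quickly to Theorem \ref{thm:upper}. Theorem \ref{thm:cube} needs an additional isoperimetric argument, because long segments need not cross the boundary of a given set.

For Theorem \ref{thm:lower} we cut the body repeatedly by random hyperplanes, as Klartag and Regev \cite{KR} did on the sphere. This is a version of the subspace localization of Chen and Eldan \cite{CE}, and as in Eldan's process \cite{E} we return to isotropic position after each step. In Section \ref{sec:one} we show that whatever a single cut reveals about a set can be detected by segments. In Section \ref{sec:hyper} we show that a random cut reveals little, by proving the following counterpart of the hyperplane estimates of \cite{KR,G}. Recall that $K$ is \textit{isotropic} if $\mu_K$ has mean zero and identity covariance.

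\begin{theorem}\label{thm:hyper}
Let $K\subseteq\R^n$ be an isotropic convex body. Let $H=X+\theta^\perp$, where $X$ and $\theta$ are independent and uniform in $K$ and $S^{n-1}$. For every Borel set $A\subseteq K$,
\[\E\big|\mu_{K\cap H}(A)-\mu_K(A)\big|^4\leq \frac{C}{n^2}.\]
\end{theorem}

The segment of Theorem \ref{thm:lower} also defines a random walk on $K$ with spectral gap at least $c/n$ (Remark \ref{rmk:gap}). For comparison, the bound for hit and run in an isotropic body is $c/n^2$, by Kook and Vempala \cite{KV} together with the KLS theorem (see \cite{BKL}). Our construction is not an algorithm. Also, while Theorem \ref{thm:upper} covers full chords, the segments in Theorems \ref{thm:lower} and \ref{thm:cube} may end inside the body, and are single points with positive probability.

\begin{question}
Can the segment in Theorem \ref{thm:lower} be a full chord? Can the exponent $3/2$ be replaced by $1$?
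\end{question}

\section{The Zero-One Law for Arbitrary Segments}\label{sec:upper}
Here we prove Theorem \ref{thm:upper}. We use the following facts about an isotropic log-concave random vector $X$ in $\R^n$. Its one dimensional marginals have density at most $1$ and uniformly exponential tails, and its three dimensional marginals have density at most $C$ (see \cite{LV}). The thin-shell theorem \cite{KL} states that
\begin{equation}\label{eq:shell}
\var|X|^2\leq Cn.
\end{equation}
As in \cite{G}, the sets that are hard to split come from slabs.

\begin{prop}\label{prop:slab}
Let $\Lambda$ be a random connected polygonal path in an isotropic convex body $K\subseteq\R^n$. There is a set $A$ with $\mu(A)=1/2$ such that
\[\bP(\Lambda\text{ meets both }A\text{ and }K\setminus A)\leq\frac{2\,\E\operatorname{length}(\Lambda)}{\sqrt n}.\]
\end{prop}

\begin{proof}
Let $F_\theta$ be the distribution function of $\ip{X}{\theta}$, where $X\sim\mu$. It is $1$-Lipschitz. Choose $\theta\in S^{n-1}$ and $s\in[0,1/2]$ uniformly and independently, and set
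\[A=\{x\in K;\;s\leq F_\theta(\ip{x}{\theta})\leq s+1/2\}.\]
Then $\mu(A)=1/2$. If $\Lambda$ meets both $A$ and its complement, then the interval $F_\theta(\ip{\Lambda}{\theta})$ contains $s$ or $s+1/2$. The probability of this over $s$ is at most twice the width of $\Lambda$ in the direction $\theta$. The mean of this width over $\theta$ is at most $\operatorname{length}(\Lambda)/\sqrt n$. Hence some pair $(\theta,s)$ gives the required set.
\end{proof}

\begin{prop}\label{prop:length}
Let $I=[z-b,z+b]$ be an unbiased random segment in an isotropic convex body $K\subseteq\R^n$. Then $\E|b|^4\leq Cn$. If $K$ is a ball, then $\E|b|^2\leq3$.
\end{prop}

\begin{proof}
Let $U$ be uniform in $[-1,1]$ and independent of $I$, so that $X=z+Ub$ is uniform in $K$. Since $U$ and $U^2$ are uncorrelated,
\[\var\big(|X|^2\,\big|\,I\big)=\var\big(2U\ip{z}{b}+U^2|b|^2\,\big|\,I\big)\geq\frac4{45}|b|^4.\]
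The first claim follows from \eqref{eq:shell}. The isotropic ball has radius $\sqrt{n+2}$ and contains both endpoints, so $|z|^2+|b|^2\leq n+2$. Subtracting $\E|z|^2+\E|b|^2/3=n$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The statement is affine invariant, so we may assume that $K$ is isotropic. By Proposition \ref{prop:length}, the expected length of $I$ is at most $Cn^{1/4}$, and at most $2\sqrt3$ for the ball. Now apply Proposition \ref{prop:slab}.
\end{proof}

\begin{remark}
Grupel \cite[Section 4]{G} asks for curves that sample a general convex body. Polygons with few edges cannot do so. Let $\Lambda$ be a random path with at most $N$ edges in an isotropic body, whose normalized length measure has mean $\mu$. An edge chosen with probability proportional to its length $\ell_j$ is unbiased, and $\sum\ell_j\leq N\sum\ell_j^2/\sum\ell_j$. Hence $\E\operatorname{length}(\Lambda)\leq CNn^{1/4}$, and the zero-one law persists for $N=o(n^{1/4})$.
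\end{remark}

\begin{remark}\label{rmk:hr}
For $X$ uniform in $Q^n$ and $t>0$, we have $\bP(X+t\theta\in Q^n)\leq\exp(-t\|\theta\|_1/2)$. Thus the hit and run chord has expected length at most $4\E\|\theta\|_1^{-1}\leq C/\sqrt n$. By Proposition \ref{prop:slab}, it splits some half of the cube with probability at most $C/n$.
\end{remark}

\section{Functions of One Coordinate}\label{sec:one}
The aim of this section is Proposition \ref{prop:coordinate}, which controls the averages of a function over parallel sections by its oscillation along segments. Here $p\in\{1,2\}$, and $f$ is a bounded Borel function. No object that we construct depends on $f$ or $p$.

For a probability measure $\nu$ set
\[D_p(f;\nu)=\iint|f(x)-f(y)|^p\,d\nu(x)d\nu(y).\]
We have $\int|f-\int f d\nu|^pd\nu\leq D_p(f;\nu)\leq2^p\int|f-a|^pd\nu$ for every $a\in\R$. For a finite measure $\Pi$ on segments, we define its \textit{load} and its energy by
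\[\overline\Pi=\int\lambda_I\,d\Pi(I),\qquad \cE_p(f;\Pi)=\int D_p(f;\lambda_I)\,d\Pi(I).\]
Note that $D_1(1_A;\lambda_I)=2\lambda_I(A)(1-\lambda_I(A))$.

It is enough to construct measures of bounded load. Indeed, suppose that $\overline\Pi\leq M\mu$. Adding to $\Pi/M$ single points distributed according to $\mu-\overline\Pi/M$, we get the law of an unbiased random segment, with energy $\cE_p(f;\Pi)/M$. We call it the \textit{completion} of $\Pi$.

We start in dimension one.

\begin{prop}\label{prop:line}
Let $\nu$ be a probability measure with a continuous log-concave density $w$ on a compact interval. There is a countable family $\mathcal J$ of nondegenerate closed intervals such that $\max_Jw\leq4\min_Jw$ for each $J\in\mathcal J$, and
\[\sum_{J\in\mathcal J}\nu(J)\lambda_J\leq8\nu,\qquad D_p(f;\nu)\leq C\sum_{J\in\mathcal J}\nu(J)D_p(f;\lambda_J).\]
\end{prop}

\begin{proof}
Let $M=\max w=w(t_0)$. Set $t_k=\max\{t;\;w(t)\geq2^{-k}M\}$ for $k\geq1$, and $L_k=[t_k,t_{k+1}]$ for $k\geq0$. The function $s\mapsto\max\{t;\;w(t)\geq2^{-s}M\}$ is concave on $[0,\infty)$, and its value at $0$ is at least $t_0$. Hence the lengths $|L_k|$ do not increase. We discard the degenerate intervals. On each remaining one, $2^{-k-1}M\leq w\leq2^{-k}M$.

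Make the same construction to the left of $t_0$. Let $J_0$ be the union of the intervals adjacent to $t_0$, and let $J_k=L_{k-1}\cup L_k$ for $k\geq1$. The family $\mathcal J$ consists of $J_0$ and the intervals $J_k$ on both sides. On each of them $w$ varies by a factor of at most $4$, and almost every point is covered at most twice. This gives the first inequality.

For the second we treat the right side, the left being the same. Let $F_k$ be the mean of $f$ on $L_k$ with respect to length, let $F_{-1}$ be its mean on $J_0$, and put $e_k=\nu(J_k)D_p(f;\lambda_{J_k})$. For $k\geq1$ we have $|L_{k-1}|\geq|J_k|/2$, so by Jensen's inequality
\[\int_{L_k}|f-F_{k-1}|^p\,dt\leq2|J_k|D_p(f;\lambda_{J_k}).\]
This also holds for $k=0$. Since $2^{-k}M|J_k|\leq2\nu(J_k)$, we get
\[2^{-k}M\int_{L_k}|f-F_{k-1}|^p\,dt\leq4e_k.\]
In particular $a_k|F_k-F_{k-1}|^p\leq4e_k$, where $a_k=2^{-k}M|L_k|$. We have $\nu(L_k)\leq a_k\leq2^{j-k}a_j$ for $j\leq k$. Telescoping,
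\[\Big(\int_{L_k}|f-F_{-1}|^p\,d\nu\Big)^{1/p}\leq\sum_{j=0}^k2^{(j-k)/p}(4e_j)^{1/p}.\]
By Young's convolution inequality, the sum over $k$ of the $p$-th powers is at most $C\sum_je_j$.
\end{proof}

Next we use the needle decomposition, in the following form \cite[Theorem 1.2]{K}. If $\rho$ is a probability density with respect to $\mu_K$, then $\mu_K=\int\mu_\omega\,dP(\omega)$. Here $P$ is a probability measure, each $\mu_\omega$ is a point mass or a log-concave probability measure on a segment, and $\int\rho\,d\mu_\omega=1$ for almost every $\omega$. In dimensions zero and one this is trivial.

\begin{prop}\label{prop:density}
Let $K$ be a convex body and let $\rho\leq4$ be a probability density with respect to $\mu_K$. There is a measure $\Pi$ with $\overline\Pi\leq8\mu_K$ such that, for all $f$,
\[\Big|\int f\rho\,d\mu_K-\int f\,d\mu_K\Big|^p\leq C\cE_p(f;\Pi).\]
\end{prop}

\begin{proof}
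By Jensen's inequality, the left hand side satisfies
\[\Big|\iiint(f(x)-f(y))\rho(x)\,d\mu_\omega(x)d\mu_\omega(y)dP(\omega)\Big|^p\leq4\int D_p(f;\mu_\omega)\,dP(\omega).\]
Apply Proposition \ref{prop:line} on each nondegenerate needle. Give each resulting interval $J$ the mass $\mu_\omega(J)$, and integrate over $\omega$.
\end{proof}

We will apply Proposition \ref{prop:density}, and the next proposition, to data that depend on a parameter. The measure $\Pi$ can then be chosen measurably for almost every parameter, by the Jankov--von Neumann selection theorem \cite[Theorem 18.1]{Ke}. Indeed, the load bound can be tested on countably many continuous functions. Once it holds, both sides of the energy inequality are continuous in $f\in L^p(\mu_K)$, so the same is true of that inequality. Thus the conclusions are Borel conditions.

\begin{prop}\label{prop:coordinate}
Let $X$ be uniform in a convex body $K$ of positive dimension, and let $h$ be a nonconstant affine function on $K$. There is a measure $\Pi_{K,h}$ with load at most $96\mu_K$ such that, for all $f$,
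\[\E\big|\E[f(X)\,|\,h(X)]-\E f(X)\big|^p\leq C\cE_p(f;\Pi_{K,h}).\]
\end{prop}

\begin{proof}
We may assume that $h(x)=x_1$. Let $K_u=K\cap\{x_1=u\}$, let $\mu_u$ be its uniform measure, and put $g(u)=\int f\,d\mu_u$. By the Brunn--Minkowski inequality, the law $\nu$ of $X_1$ has the log-concave density $|K_u|/|K|$, which is continuous on its support. Here $|\cdot|$ is volume in the appropriate dimension. Let $\mathcal J$ be the family given by Proposition \ref{prop:line}.

Fix $J=[s,t]\in\mathcal J$. Let $(Z_s,Z_t)$ be the optimal coupling of $\mu_s$ and $\mu_t$ for the quadratic cost. For $u\in J$, let $Z_u\in K_u$ be the point of the segment $I_J=[Z_s,Z_t]$ with first coordinate $u$. The laws of the $Z_u$ form a displacement interpolation. By McCann's theorem \cite{M}, the integral of the $q$-th power of their densities is convex in $u$ for every $q>1$. Letting $q\to\infty$, we see that the density of $Z_u$ is at most
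\[\max\{|K_s|^{-1},|K_t|^{-1}\}\leq4|K_u|^{-1}.\]
Hence $Z_u$ has law $\rho_{J,u}\mu_u$ with $\rho_{J,u}\leq4$. This is also true when the sections are points.

Let $\Pi_{J,u}$ be the measure on segments in $K_u$ that Proposition \ref{prop:density} assigns to $\rho_{J,u}$. Define
\[\Pi_J=\operatorname{Law}(I_J)+\int\Pi_{J,u}\,d\lambda_J(u),\qquad\Pi_{K,h}=\sum_{J\in\mathcal J}\nu(J)\Pi_J.\]
The load of $\Pi_J$ is at most $(4+8)\int\mu_u\,d\lambda_J(u)$. So the load of $\Pi_{K,h}$ is at most $96\int\mu_u\,d\nu(u)=96\mu_K$.

For $u,u'\in J$ we write
\[g(u)-g(u')=\big(g(u)-\E f(Z_u)\big)+\E\big[f(Z_u)-f(Z_{u'})\big]+\big(\E f(Z_{u'})-g(u')\big).\]
The $p$-th powers of the outer terms are bounded by Proposition \ref{prop:density}. The $p$-th power of the middle term, averaged over $u$ and $u'$, is at most $\E D_p(f;\lambda_{I_J})$. Therefore $D_p(g;\lambda_J)\leq C\cE_p(f;\Pi_J)$. Proposition \ref{prop:line} now gives $D_p(g;\nu)\leq C\cE_p(f;\Pi_{K,h})$, as required.
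\end{proof}

\section{Intersection with Random Hyperplanes}\label{sec:hyper}
We now prove Theorem \ref{thm:hyper}. Following a familiar method for random projections (see e.g.\ \cite{R}), we take a Gaussian direction and express the moments of a marginal through a Gram matrix.

We may assume that $n$ is large. Put $f=1_A-\mu(A)$, so that $|f|\leq1$ and $\E f(X)=0$. Let $g$ be a Gaussian vector with covariance $\Id/n$. Let $w_g$ and $u_g$ be the densities of the images of $\mu$ and $f\mu$ under $x\mapsto\ip{x}{g}$. Let $\varphi$ be the standard Gaussian density on $\R$, and set $T=\log^2n$.

\begin{prop}\label{prop:moment}
For almost every $t\in[-T,T]$,
\[\E\,u_g(t)^4\leq\frac{C}{n^2}(1+t^2)^4\varphi(t)^4.\]
\end{prop}

\begin{proof}
Let $X_1,\ldots,X_4$ be independent and uniform in $K$. Set
\[\Gamma=\big(\ip{X_i}{X_j}/n\big)_{i,j\leq4},\qquad\Delta=\Gamma-\Id,\qquad W=\prod_{i=1}^4f(X_i).\]
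The determinant of $n\Gamma$ is the product of the squared distances of each $X_i$ from the span of its predecessors. Given the predecessors, this distance is at least the norm of a three dimensional marginal of $X_i$. That marginal has bounded density, so
\begin{equation}\label{eq:det}
\E(\det\Gamma)^{-1}\leq Cn^4.
\end{equation}

Let $\varphi_\Gamma$ be the centered Gaussian density on $\R^4$ with covariance $\Gamma$, and let $\mathbf 1=(1,1,1,1)$. Convolve $u_g$ with a Gaussian of variance $\eta$. By Fubini's theorem, the fourth moment of the result at $t$ equals $\E[W\varphi_{\Gamma+\eta\Id}(t\mathbf1)]$. Let $\eta\to0$, using Fatou's lemma on one side, and dominated convergence with \eqref{eq:det} on the other. For almost every $t$ we obtain
\[\E\,u_g(t)^4\leq\E[W\varphi_\Gamma(t\mathbf 1)].\]

By isotropy and \eqref{eq:shell}, $\|\Delta_{ij}\|_2\leq C/\sqrt n$ for all $i,j$. A quadratic polynomial $P$ of a log-concave vector satisfies $\|P\|_q\leq Cq^2\|P\|_2$ for $q\geq2$ \cite{CW}. Hence
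\begin{equation}\label{eq:entries}
\|\Delta_{ij}\|_q\leq Cq^2/\sqrt n,
\end{equation}
and the event $\mathcal B=\{|\Delta|>n^{-1/4}\}$ has probability at most $C\exp(-cn^{1/8})$. Outside $\mathcal B$ we have $(1+t^2)|\Delta|\leq1$, and Taylor's formula gives
\begin{align*}
\frac{\varphi_\Gamma(t\mathbf1)}{\varphi(t)^4}&=\det(\Id+\Delta)^{-1/2}\exp\Big(-\frac{t^2}2\ip{((\Id+\Delta)^{-1}-\Id)\mathbf1}{\mathbf1}\Big)\\
&=P_t(\Delta)+O\big((1+t^2)^4|\Delta|^4\big).
\end{align*}
Here $P_t$ is a polynomial of degree at most three, with coefficients $O((1+t^2)^3)$. On $\mathcal B$, the contributions of both $\varphi_\Gamma(t\mathbf1)/\varphi(t)^4$ and $P_t(\Delta)$ are $O(n^{-2})$. This follows from the Cauchy--Schwarz inequality, \eqref{eq:det}, \eqref{eq:entries} and the bound $\varphi(t)^{-4}\leq\exp(C\log^4n)$. Since also $\E|\Delta|^4\leq C/n^2$, it remains to show that
\[|\E[WN]|\leq C/n^2\]
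for every monomial $N$ of degree at most three in the entries of $\Delta$.

View $N$ as a multigraph on $\{1,2,3,4\}$ with at most three edges, loops allowed. If a vertex is isolated, then the expectation vanishes because $\E f(X)=0$. Otherwise some vertex $i$ has degree one, and is joined to a vertex $j\neq i$. Integrating over $X_i$ replaces $f(X_i)\Delta_{ij}$ by $\ip{v}{X_j}/n$, where $v=\E[f(X)X]$. By isotropy $|v|\leq1$, so this factor has $L^3$ norm at most $C/n$. If there are three edges, H\"older's inequality and \eqref{eq:entries} give the bound $Cn^{-1}n^{-1/2}n^{-1/2}$. If there are two edges, they form a perfect matching, and the expectation is $|v|^4/n^2$. Fewer edges leave an isolated vertex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyper}]
Take $\theta=g/|g|$. The error $d=\mu_{K\cap H}(A)-\mu_K(A)$ is the value of $u_g/w_g$ at $\ip{X}{g}$, and $|d|\leq1$.

We use the pointwise central limit theorem of Eldan and Klartag \cite[Theorem 1]{EK08}. It states that, outside a set of directions of measure $C\exp(-n^c)$, the density of $\ip{X}{\theta}$ equals $(1+O(n^{-c}))\varphi(t)$ for $|t|\leq n^c$. In addition, $\big||g|-1\big|\leq n^{-1/4}$ outside an event of probability $C/n^2$. Hence, with probability at least $1-C/n^2$, we have $w_g\geq\varphi/2$ on $[-T,T]$. The exponential tails give $\bP(|\ip{X}{g}|>T)\leq C/n^2$. Therefore
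\[\E d^4\leq\frac C{n^2}+8\int_{-T}^T\frac{\E\,u_g(t)^4}{\varphi(t)^3}\,dt\leq\frac C{n^2}+\frac{C}{n^2}\int_\R(1+t^2)^4\varphi(t)\,dt,\]
by Proposition \ref{prop:moment}.
\end{proof}

\section{Random Segments in a Convex Body}\label{sec:lower}
We combine the last two sections along a random chain of sections of $K$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $X$ be uniform in $K$, and set $K_n=K$. Suppose that the $m$-dimensional section $K_m\ni X$ has been defined, where $m\geq1$. Let $\Sigma_m$ be its covariance operator, acting on the linear subspace parallel to $K_m$, and let $z_m$ be its barycenter. Using fresh randomness, choose a uniform unit vector $\theta_m$ in that subspace, and set
\[h_m(x)=\ip{\Sigma_m^{-1/2}(x-z_m)}{\theta_m},\qquad K_{m-1}=K_m\cap\{h_m=h_m(X)\}.\]
Almost surely $K_{m-1}$ has dimension $m-1$, and $K_0=\{X\}$. By Fubini's theorem, given $K_n,\ldots,K_m$, the point $X$ is uniform in $K_m$ and independent of $\theta_m$. In particular $\E\mu_{K_m}=\mu$.

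For a bounded Borel function $f$, the variables
\[d_m=\int f\,d\mu_{K_{m-1}}-\int f\,d\mu_{K_m}\]
are martingale differences with sum $f(X)-\E f(X)$. Let $\Pi_m=\E\,\Pi_{K_m,h_m}$ be the mixture of the measures from Proposition \ref{prop:coordinate}. Its load is at most $96\mu$, and
\begin{equation}\label{eq:chain}
\var_\mu f=\sum_{m=1}^n\E d_m^2,\qquad\E|d_m|^p\leq C\cE_p(f;\Pi_m).
\end{equation}
We give more weight to the sections of low dimension. Define
\[q_m=n^{-1/4}m^{-3/4},\qquad\Pi=\sum_{m=1}^nq_m\Pi_m.\]
Since $\sum q_m\leq4$, the load of $\Pi$ is at most $384\mu$. Let $I$ be its completion.

Now let $f=1_A$ and $V=\mu(A)(1-\mu(A))$, which we may assume to be positive. Theorem \ref{thm:hyper}, applied to $K_m$ in isotropic position, gives $\E d_m^4\leq C/m^2$. For every $\tau>0$ we have $d_m^2\leq\tau|d_m|+d_m^4/\tau^2$. We use this with $\tau=a\sqrt n\,q_m$, where $a>0$. By \eqref{eq:chain},
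\[V\leq a\sqrt n\sum_{m=1}^nq_m\E|d_m|+\frac{C}{a^2\sqrt n}\sum_{m=1}^n\frac1{\sqrt m}\leq Ca\sqrt n\,\cE_1(1_A;\Pi)+\frac{C}{a^2}.\]
Choose $a$ so that the last term is $V/2$. Then $\cE_1(1_A;\Pi)\geq cV^{3/2}/\sqrt n$, and passing to the completion loses only a constant factor.
\end{proof}

\begin{remark}\label{rmk:gap}
Since $q_m\geq1/n$, the case $p=2$ of \eqref{eq:chain} shows that the same segment satisfies
\[\E\var_{\lambda_I}f\geq\frac cn\var_\mu f\qquad\text{for all }f\in L^2(\mu).\]
The left hand side is the Dirichlet form of the walk that draws $I$ conditionally on the current point, and then moves to a uniform point of $I$. In the ball no unbiased segment has a spectral gap larger than $1/n$. To see this, sum over the coordinate functions and use $\E|b|^2\leq3$.
\end{remark}

\section{Random Segments in the Cube}\label{sec:cube}
In this section we prove Theorem \ref{thm:cube} and Corollary \ref{cor:range}. Let $\delta=\varepsilon n^{-1/4}$, where $0<\varepsilon\leq1/10$ is a small universal constant. The constants below do not depend on $\varepsilon$ until we fix it at the end.

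Let $z$ be uniform in $Q^n$. Independently, let $\xi_1,\ldots,\xi_n$ be independent with density $\kappa(\xi)=\frac{15}{16}(1-\xi^2)^2$ on $[-1,1]$. Put $\omega(x)=1-x^2$, and define
\[b_i=\delta\,\omega(z_i)\xi_i,\qquad Y_t=z+tb,\qquad I_0=[Y_{-1},Y_1]\subseteq Q^n.\]
The segment $I_0$ is biased, and we will remove the part that overloads the cube. Let $P_k$ be the Legendre polynomials, and set
\[S(x)=\delta^2\sum_{i=1}^nP_2(x_i)=\frac{\delta^2}2(3|x|^2-n).\]
Let $\Pi$ be the law of $I_0$ restricted to the event $\mathcal G=\{S\leq1\text{ on }I_0\}$.

\begin{prop}\label{prop:bias}
We have $\overline\Pi\leq C\mu$. For all $s\in[-1,1]$ and all Borel sets $A$,
\[|\bP(Y_s\in A)-\mu(A)|\leq C\varepsilon^2,\qquad\bP(S(Y_s)>1/4)\leq C\varepsilon^4,\]
and
\[\bP\big(\{S(Y_s)\leq1/2\}\setminus\mathcal G\big)\leq C\varepsilon^4\delta^2.\]
\end{prop}

\begin{proof}
For $|a|\leq1/10$, the map $z\mapsto z+a\omega(z)$ is a diffeomorphism of $[-1,1]$. It sends the uniform probability measure to the measure with relative density
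\begin{equation}\label{eq:legendre}
(1-4ax+4a^2)^{-1/2}=\sum_{k\geq0}P_k(x)(2a)^k.
\end{equation}
Average over $a=s\delta\xi$, and recall that $|P_k|\leq1$ and $\E\xi^2=1/7$. The coordinates of $Y_s$ are independent, with relative density
\[r_s(x)=1+\tfrac47s^2\delta^2P_2(x)+O(\delta^4),\qquad\tfrac12\leq r_s\leq2,\qquad|r_s'|\leq C.\]
Since $n\delta^4=\varepsilon^4$, the density $R_s$ of $Y_s$ with respect to $\mu$ is at most $\exp(\frac47s^2S+C\varepsilon^4)$. It is therefore bounded on $\{S\leq1\}$, which proves the load bound. Also,
\[\int R_s^2\,d\mu=(1+O(\delta^4))^n\leq1+C\varepsilon^4,\]
which gives the estimate for $\bP(Y_s\in A)$.

The variable $S(Y_s)$ has mean $O(\varepsilon^4)$ and variance at most $\varepsilon^4$. The variable $S(Y_{\pm1})-S(Y_s)$ has mean $O(\varepsilon^4)$ and is a sum of $n$ independent terms of size $O(\delta^3)$, so its variance is at most $C\varepsilon^4\delta^2$. As $S$ is convex, $\mathcal G$ fails only if $S(Y_1)>1$ or $S(Y_{-1})>1$. Chebyshev's inequality gives the two remaining estimates.
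\end{proof}

Fix $s\in[-1,-1/2]$, $t\in[1/2,1]$ and a Borel set $A$. We study the function
\[H(x)=\bP(Y_t\in A\,|\,Y_s=x)\]
on the open cube, using the weighted gradient $|\nabla F|_*^2=\sum_i\omega(x_i)^2(\partial_iF)^2$.

\begin{prop}\label{prop:gradient}
We have $|\nabla H|_*\leq C/\delta$. For every bounded locally Lipschitz function $F$ on the open cube,
\begin{equation}\label{eq:cheeger}
\inf_{a\in\R}\E|F(Y_s)-a|\leq C\,\E|\nabla F|_*(Y_s).
\end{equation}
\end{prop}

\begin{proof}
Consider one coordinate, and drop its index. The conditional density of $Y_t$ given $Y_s=x$ is
\[q(x,y)=\frac{\kappa(\xi)}{(t-s)\,\delta\,\omega(z)\,r_s(x)},\qquad z=\frac{tx-sy}{t-s},\quad\xi=\frac{y-x}{(t-s)\,\delta\,\omega(z)}.\]
On its support $|x-z|\leq\delta\omega(z)$, so $|\omega(x)/\omega(z)-1|\leq2\delta$. In particular $q$ is $C^1$ for $|x|<1$. Since $t-s\geq1$, differentiation gives
\[|\partial_x\log q|\leq\frac{C}{\delta\,\omega(x)}\Big(1+\frac{|\kappa'(\xi)|}{\kappa(\xi)}\Big).\]
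By \eqref{eq:legendre}, the conditional density of $\xi$ given $Y_s=x$ is at most $C\kappa$. Moreover $\int(\kappa')^2/\kappa<\infty$. Hence $\omega(x)\partial_x\log q$ has conditional mean zero and conditional variance at most $C/\delta^2$.

Let $\zeta_i$ be this variable for the $i$-th coordinate. Given $Y_s=x$, the $\zeta_i$ are independent. For every unit vector $v$,
\[\Big|\sum_iv_i\,\omega(x_i)\partial_iH(x)\Big|=\Big|\E\Big[1_A(Y_t)\sum_iv_i\zeta_i\,\Big|\,Y_s=x\Big]\Big|\leq\frac C\delta.\]

For \eqref{eq:cheeger}, change variables to $\operatorname{artanh}x_i$, which turns $|\nabla F|_*$ into the Euclidean length of the gradient. At the point $\operatorname{artanh}x$, each coordinate has density at least $\omega(x)/4$, and its smaller tail has mass at most $1-|x|\leq\omega(x)$. So its Cheeger constant is at least $1/4$. By the theorem of Bobkov and Houdr\'e \cite{BH}, the Cheeger constant of a power of a measure is at least $1/(2\sqrt6)$ times that of the measure. This gives \eqref{eq:cheeger}.
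\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Assume that $1/16\leq\mu(A)\leq15/16$, and set
\[\eta=\bP\big(\tfrac1{64}\leq H(Y_s)\leq\tfrac{63}{64},\ S(Y_s)\leq\tfrac12\big).\]
We claim that $\eta\geq c\delta$. We may assume that $\eta\leq1/100$.

Let $\psi$ equal $0$ below $1/64$ and $1$ above $63/64$, and let $\chi$ equal $1$ below $1/4$ and $0$ above $1/2$. Both are affine in between. Put $F=\psi(H)\chi(S)$. Since $\E H(Y_s)=\bP(Y_t\in A)$, Proposition \ref{prop:bias} shows that each of the events $\{H(Y_s)\geq1/64\}$ and $\{H(Y_s)\leq63/64\}$ has probability at least $3/64-C\varepsilon^2$. Remove from them the event defining $\eta$ and the event $\{S(Y_s)>1/4\}$. For small $\varepsilon$, we find that $F(Y_s)$ takes each of the values $0$ and $1$ with probability at least $1/50$.

We have $|\nabla S|_*\leq3\delta^2\sqrt n=3\varepsilon^2$. Hence Proposition \ref{prop:gradient} gives
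\[\frac1{50}\leq C\,\E|\nabla F|_*(Y_s)\leq\frac{C\eta}\delta+C\varepsilon^2,\]
and the claim follows for small $\varepsilon$.

On the event defining $\eta$, the conditional probability given $Y_s$ that $1_A(Y_t)\neq1_A(Y_s)$ is at least $1/64$. By the last estimate of Proposition \ref{prop:bias},
\[\bP\big(\{1_A(Y_s)\neq1_A(Y_t)\}\cap\mathcal G\big)\geq\frac\eta{64}-C\varepsilon^4\delta^2\geq c\delta,\]
once $\varepsilon$ is fixed small enough. Integrating over $s\in[-1,-1/2]$ and $t\in[1/2,1]$ gives $\cE_1(1_A;\Pi)\geq c\delta$. The completion of $\Pi$ is the required segment.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:range}]
Only the statement about $K=B^k\times Q^{n-k}$ remains. The projection of an unbiased segment onto $B^k$ is unbiased, so Theorem \ref{thm:upper} gives $\Phi(K)\leq Ck^{-1/2}$.

For the lower bound, choose one of the two factors by a fair coin. Take the segment of Theorem \ref{thm:lower} or Theorem \ref{thm:cube} in that factor, and an independent uniform point in the other. The resulting segment is unbiased. Let $\mu(A)=1/2$. The variance $1/4$ of $1_A$ is at most the sum of its expected variances along the two factors, so one of these is at least $1/8$. The variance on any fiber is at most $1/4$. Hence at least a third of the fibers in that direction carry variance at least $1/16$, and on them $A$ has relative measure in $[1/16,15/16]$. The segment therefore splits $A$ with probability at least $c\min\{k^{-1/2},(n-k)^{-1/4}\}$, which equals $ck^{-1/2}$ for $k\geq\sqrt n$.
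\end{proof}

\end{document}
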